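# Cryptogenography When People Know Who Knows

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniformly random set of $l$ out of $n$ people know a uniformly random secret. They want to publish it using public messages only, while an outside observer assigns probability at most $c$ to any given person being one of them. Jakobsen showed that if the other people know nothing, the capacity is a constant number of bits per leaker. He asked what happens if some people know who knows the secret.

We show that if all non-leakers collaborate and know who the leakers are, the longest secret that can be leaked reliably has $(1+o(1))\frac{l\log(n/l)}{1-c}$ bits, as $l$ and $n/l$ tend to infinity. This holds whether or not the leakers know each other. Further knowledge does not help, provided that the knowledge of the leakers and that of the non-leakers are independent given who is leaking.

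The upper bound uses a smoothed measure of suspicion, which still works when the non-leakers' messages depend on the secret. It also gives the exact capacity when the non-leakers may be given $\tau$ bits of information per leaker, in the most helpful way.

## 1 Introduction

A hundred people in a city of eight million have read a suppressed report. Everyone in the city knows who they are, but nobody else knows what it says. The city wants the journalist Frank to get the text. Unfortunately the prosecutor Eve hears every word spoken and can break any cipher. She is an outsider and does not know who the readers are, but she will convict anyone whose probability of being a reader exceeds $95\%$. How long can the report be?

If nobody knew who the readers were, Jakobsen's bound [9] would allow at most $310$ bits to be published without error. Here is a better idea. Twenty people each read one twentieth of the report aloud. Nineteen of them are readers, and the remaining one has been given her part under a one-time pad. If Eve cannot tell which one, she can convict none of them. So each bit of pad publishes twenty bits of the report. The pad itself can be extracted from the names of the other eighty-one readers.

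In this way the city can publish $28{,}660$ bits without error. We will see that no protocol, however interactive, reaches $36{,}000$ bits, and that the factor of twenty is asymptotically optimal. More surprisingly, the factor can be obtained asymptotically even if the readers do not know each other.

### 1.1 Previous Work and Our Results

Cryptogenography was introduced by Brody, Jakobsen, Scheder and Winkler [1] for one leaker and one bit. Their two-player bounds were improved by Doerr and Künnemann [6]. Jakobsen [9] considered many leakers. He proved that the leaked information is at most the expected increase in *suspicion*, and deduced that the capacity per leaker is

$$C_0(c)=\frac{-\log(1-c)}{c}-\log e .$$

Among his open problems he proposed letting people know who knows the secret, or who knows who knows, and so on. More generally, he proposed giving each player $i$ private information $P_i$, with an arbitrary joint distribution. We know of no earlier results on this problem. His thesis [10] treats censors but assumes that there is no shared randomness, and his work with Orlandi [11] concerns computationally bounded observers.

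It has been known since Chaum [2] that shared keys give anonymity. Lower bounds on the amount of key are known for pairwise keys [4], and for non-interactive protocols of optimal communication rate [12]. Those results concern full anonymity. We allow unlimited interaction, and only require reasonable doubt in the mind of an outsider.

Our first result holds for any private information, as long as the secret and the set of leakers are uniform and independent, the leakers know the secret, and everyone knows whether she is a leaker. Let $\omega$ be the mutual information between what the leakers know and what the non-leakers know, given who is leaking. If $h$ bits are leaked with reasonable doubt with probability $\delta$, then

$$h\le \frac{\log\binom nl+\omega/\delta+\log(e/\delta)}{1-c}+\frac{-\log(1-c)}{c}\,l .$$

We give two protocols that match this bound to first order when $l,n/l\to\infty$.

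- Suppose everyone knows who is leaking and shares a $\kappa$-bit key, so that $\omega=\kappa$. If $c$ is rational, $l$ is large and $l/n\le c$, then $(\log\binom nl+\kappa)/(1-c)-O_c(\log n)$ bits can be leaked without error.
- Suppose only the non-leakers know who is leaking. Then $(1-o(1))\,l\log(n/l)/(1-c)$ bits can be leaked reliably, as $l,n/l\to\infty$.

Finally we allow the non-leakers $\tau$ bits of information per leaker, measured by relative entropy, and determine the largest possible capacity exactly. It is $C_0(c)+\Theta(\sqrt\tau)$ for small $\tau$, and asymptotic to $\tau/(1-c)$ for large $\tau$.

### 1.2 Paper Outline

Section 2 contains notation and the model. In Section 3 we introduce smoothed suspicion and prove the upper bounds. Section 4 gives the two protocols and an application to the cryptogenography game. Section 5 treats non-leakers with limited information, and Section 6 lists what remains open.

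## 2 Preliminaries

All random variables take finitely many values, $\log$ has base $2$, and $0\log0=0$. For a tuple $T$ we write $T^k=(T_1,\dots,T_k)$. The relative entropy is $D(p\|o)=\sum_a p(a)\log(p(a)/o(a))$. We use its non-negativity, the chain rule and the following two standard facts [5].

If $o$ is a distribution and the numbers $r_a\ge0$ have sum $r$, then

$$\sum_a r_a\log\frac{r_a}{o(a)}\ge r\log r. \tag{1}$$

If $f$ is a random distribution with mean $\bar f$, and $o$ is fixed, then

$$\mathbb E D(f\|o)=\mathbb E D(f\|\bar f)+D(\bar f\|o). \tag{2}$$

We also need two tail bounds. Put

$$\phi(x,\mu)=x\log(x/\mu)-(x-\mu)\log e .$$

By Chernoff's bound, a binomial variable with mean $\mu<x$ is at least $x$ with probability at most $2^{-\phi(x,\mu)}$. Next, let $Y_1,\dots,Y_B$ be independent with mean zero, $|Y_i|\le M$, and total variance at most $\Sigma$. The maximal form of Bernstein's inequality, a special case of [7], states that

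$$\Pr\Big(\max_j|Y_1+\dots+Y_j|\ge y\Big)\le 2\exp\Big(-\frac{y^2}{2(\Sigma+My/3)}\Big). \tag{3}$$

### 2.1 Model

Throughout, $0<c<1$ and $0<l<n$. The secret $X$ is uniform on $\{0,1\}^h$. Independently of $X$, the vector $L=(L_1,\dots,L_n)$ is uniform among the $0/1$ vectors with exactly $l$ ones. Player $i$ is a *leaker* if $L_i=1$. This is the distribution $\mathrm{Fixed}(l,n)$ of [9].

**Definition 1.** A *knowledge structure* is a joint distribution of $(X,L,P_1,\dots,P_n)$ with $(X,L)$ as above. Player $i$ knows $L_i$ and $P_i$, and she also knows $X$ if $L_i=1$. We write

$$V=\big(X,(P_i)_{i:L_i=1}\big),\qquad W=(P_i)_{i:L_i=0}$$

for the knowledge of the leakers and of the non-leakers.

In a *protocol*, the transcript so far determines whether to stop, and if not, who speaks next. The speaker broadcasts a message drawn from a distribution that depends on the transcript and on what she knows. These distributions are specified for all values of their arguments, arbitrarily if necessary. The number of messages is bounded, and by padding we may assume that it is fixed.

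We write $T$ for the transcript and $i_k$ for the sender of $T_k$, so $i_k$ is a function of $T^{k-1}$. Frank and Eve know the structure and the protocol, and they see $T$ but not the $P_i$. Frank's guess $\hat X$ is a function of $T$. If all the $P_i$ are constant, this is the collaborating model of [9]. As in that paper, Eve's beliefs are computed as if she also knew $X$.

**Definition 2.** A run is a *$c$-success* if $\hat X=X$ and $\Pr(L_i=1\mid X,T)\le c$ for all $i$. A *risky $(c,\epsilon)$-protocol* gives a $c$-success with probability at least $1-\epsilon$, for each value of $X$. It is *safe* if, in addition, the inequalities $\Pr(L_i=1\mid X,T)\le c$ hold with probability $1$.

We measure a knowledge structure in two ways.

**Definition 3.** The *overlap* of a knowledge structure is $\omega=I(V;W\mid L)$. Its *rumour information* is

$$\rho=\inf_{\nu_1,\dots,\nu_n}\mathbb E\log\frac{\Pr(W\mid L,V)}{\prod_{i:L_i=0}\nu_i(P_i)},$$

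where $\nu_i$ ranges over the distributions on the values of $P_i$.

Knowledge of $L$ creates no overlap. We can also let some non-leakers know who the leakers are, let other non-leakers know who those are, and continue to any depth. The overlap stays zero if these choices are independent of $X$ given $L$, and the leakers know at most $(X,L)$. A uniform $\kappa$-bit key, independent of everything else and known to all players, adds $\kappa$ to the overlap.

The rumour information measures how far the non-leakers' knowledge is from a collection of private coin flips. It is zero if the non-leakers know nothing, whatever the leakers know.

## 3 Bounds on $I(X;T)$

### 3.1 Smoothed suspicion

In [9], a player who is a leaker with posterior probability $z$ has suspicion $-\log(1-z)$. The proof that leaked information costs suspicion needs each non-leaker's message to be independent of $X$, given the earlier messages. Without this assumption the conclusion fails.

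*Example 1.* One of Alice and Bob is a leaker, and they share a $w$-bit key $K$. The secret consists of two $w$-bit halves, one assigned to each player. Both broadcast $w$ bits. The leaker sends the other player's half XOR $K$, and the non-leaker sends random bits. Then each announces his or her own half. They have leaked $2w$ bits, and both posteriors are still $1/2$.

So we need a term for the information sent by non-leakers, and the example shows that its coefficient must exceed $1$. To get the right coefficient we average the suspicion over a window.

**Definition 4.** For $0<s<1$ and $0\le z\le1-s$, the *smoothed suspicion* is

$$\sigma_s(z)=\frac1s\int_z^{z+s}-\log(1-y)\,dy=\frac{(u-s)\log(u-s)-u\log u}{s}+\log e,$$

where $u=1-z$.

This function is convex, being an average of convex functions. As $s\to0$ it tends to the suspicion of [9]. We first consider a single message.

**Theorem 1.** *Let a bit $L$ and a message $A$ be jointly distributed. Put $z=\Pr(L=1)$ and $z_a=\Pr(L=1\mid A=a)$, and suppose $z_a\le1-s$ for every $a$ in the support of $A$. Let $q$ be the distribution of $A$, and $p$ its distribution given $L=0$. Then for every distribution $o$,*

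$$D(q\|o)\le \mathbb E\sigma_s(z_A)-\sigma_s(z)+\frac{1-z}{s}D(p\|o).$$

*Proof.* Put $u=1-z$ and $u_a=1-z_a\ge s$. Bayes' rule gives $up(a)=u_aq(a)$. In particular $p$ and $q$ have the same support, and we may assume that $o$ is positive on it. Define

$$r_a=(u_a-s)q(a).$$

These numbers are non-negative and have sum $u-s$. Substituting for $p$, we get

$$uD(p\|o)-sD(q\|o)=\sum_a q(a)u_a\log u_a-u\log u+\sum_a r_a\log\frac{q(a)}{o(a)}.$$

By (1),

$$\sum_a r_a\log\frac{q(a)}{o(a)}\ge(u-s)\log(u-s)-\sum_aq(a)(u_a-s)\log(u_a-s).$$

Hence $uD(p\|o)-sD(q\|o)\ge s\sigma_s(z)-s\,\mathbb E\sigma_s(z_A)$. Divide by $s$ and rearrange. ∎

We now add up over the messages, following the pattern of [9, Theorem 4]. Let $p_k$ be the distribution of $T_k$ given $X$, $T^{k-1}$ and $L_{i_k}=0$. Let $o_k$ be any distribution that depends only on $T^{k-1}$. We measure the contribution of the non-leakers by

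$$J=\sum_k\mathbb E\big[(1-L_{i_k})\,D(p_k\|o_k)\big].$$

The next theorem does not assume that the distribution comes from a protocol, or that $X$ and $L$ are uniform or independent. This will allow us to condition on success.

**Theorem 2.** *Consider any joint distribution of $(X,L,T)$ such that $\Pr(L_i=1\mid X,T)\le1-s$ always holds for all $i$. Then, for any choice of the $o_k$,*

$$I(X;T)\le\frac Js+\sum_{i=1}^n\mathbb E\Big[\sigma_s\big(\Pr(L_i=1\mid X,T)\big)-\sigma_s\big(\Pr(L_i=1\mid X)\big)\Big].$$

*Proof.* Put $Z_{i,k}=\Pr(L_i=1\mid X,T^k)$. For each $i$ this is a martingale in $k$, so all its values are at most $1-s$. Let $q_k$ be the distribution of $T_k$ given $(X,T^{k-1})$. By (2),

$$I(X;T_k\mid T^{k-1})\le\mathbb ED(q_k\|o_k).$$

Condition on $(X,T^{k-1})$ and apply Theorem 1 to the speaker. For every other player $i$, Jensen's inequality shows that $\sigma_s(Z_{i,k})-\sigma_s(Z_{i,k-1})$ has non-negative conditional expectation. Therefore

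$$\mathbb ED(q_k\|o_k)\le\frac1s\mathbb E\big[(1-L_{i_k})D(p_k\|o_k)\big]+\sum_i\mathbb E\big[\sigma_s(Z_{i,k})-\sigma_s(Z_{i,k-1})\big].$$

Sum over $k$ and use the chain rule. ∎

For $0<s\le1-c$ define

$$C_s(c)=\frac{\sigma_s(c)-\sigma_s(0)}{c}-\sigma_s'(0)=\frac{(1-c-s)\log\frac{1-c-s}{1-s}-(1-c)\log(1-c)}{sc}.$$

As $s\to0$ this tends to $C_0(c)$. It stays finite at the other endpoint, where

$$C_{1-c}(c)=\frac{-\log(1-c)}{c}=C_0(c)+\log e .$$

**Corollary 3.** *Let $0<s\le1-c$. If $(X,L,T)$ has any joint distribution in which there are always exactly $l$ leakers, and $\Pr(L_i=1\mid X,T)\le c$ always holds for all $i$, then*

$$I(X;T)\le lC_s(c)+J/s.$$

*Proof.* We use the chord argument of [9, Theorem 5]. For $0\le z\le c$, convexity gives

$$\sigma_s'(0)z\le\sigma_s(z)-\sigma_s(0)\le\frac{\sigma_s(c)-\sigma_s(0)}{c}z .$$

In Theorem 2, apply the upper estimate to the final posteriors and the lower estimate to the initial ones. In both cases the $n$ posteriors have sum $l$. ∎

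### 3.2 What the non-leakers can contribute

To bound $J$ we compare with a modified experiment. Let $\mathsf R$ be a distribution of $(L,V,W,T)$ obtained as follows. Draw $(L,V)$ as in the knowledge structure, draw $W$ from some other conditional distribution, and then run the given protocol.

**Lemma 4.** *Let $\mathsf Q$ be a distribution of $(L,V,W,T)$ that satisfies the assumptions of Corollary 3 and has $D(\mathsf Q\|\mathsf R)<\infty$. Put*

$$\Delta=D(\mathsf Q\|\mathsf R)-\big(h-H_{\mathsf Q}(X)\big),$$

*and compute $J$ under $\mathsf Q$.*

1. *Suppose that under $\mathsf R$, $V$ and $W$ are independent given $L$. Then the $o_k$ can be chosen so that $J\le\log\binom nl+\Delta$.*
2. *Suppose that under $\mathsf R$, given $(L,V)$, the non-leakers' $P_i$ are independent with fixed distributions $\nu_i$. Then the $o_k$ can be chosen so that $J\le\Delta$.*

*Proof.* All expectations are under $\mathsf Q$. Put $N_k=1-L_{i_k}$. Let $f_k$ and $g_k$ be the distributions of $T_k$ given $(X,L,T^{k-1})$ under $\mathsf Q$ and $\mathsf R$ respectively.

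Expand $D(\mathsf Q\|\mathsf R)$ by the chain rule in the order $X,L,T_1,T_2,\dots$, with the remaining variables last. The first term is $h-H_{\mathsf Q}(X)$. Dropping non-negative terms gives

$$\sum_k\mathbb E[N_kD(f_k\|g_k)]\le\Delta. \tag{4}$$

Given $X$, $T^{k-1}$ and $N_k=1$, the mean of $f_k$ is $p_k$. So (2) gives

$$J\le\sum_k\mathbb E[N_kD(f_k\|o_k)]. \tag{5}$$

Under $\mathsf R$ we have the usual rectangle property of protocols. That is, the probability of a partial transcript given $(L,V,W)$ is a product of one factor for each player, and her factor depends only on that transcript and on what she knows.

In case 2, suppose that the speaker $i$ is a non-leaker. The $\mathsf R$-distribution of $P_i$ given $(X,L,T^{k-1})$ is proportional to $\nu_i$ times her factor, so it depends only on $T^{k-1}$. Hence, when $N_k=1$, the distribution $g_k$ depends only on $T^{k-1}$. Take this as $o_k$ and combine (4) and (5).

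In case 1, the rectangle property shows that under $\mathsf R$, the variables $V$ and $W$ are still independent given $(L,T^{k-1})$. Hence, when $N_k=1$, the distribution $g_k$ depends only on $(L,T^{k-1})$.

Let $\bar f_k$ be the $\mathsf Q$-distribution of $T_k$ given $(L,T^{k-1})$, and let $o_k$ be its $\mathsf Q$-distribution given $T^{k-1}$. Condition on $(L,T^{k-1})$, which determines $N_k$, and use (2) twice:

$$\begin{aligned}
\mathbb E[N_kD(f_k\|o_k)]&=\mathbb E[N_kD(f_k\|\bar f_k)]+\mathbb E[N_kD(\bar f_k\|o_k)]\\
&\le\mathbb E[N_kD(f_k\|g_k)]+I_{\mathsf Q}(L;T_k\mid T^{k-1}).
\end{aligned}$$

Summing over $k$ gives $J\le\Delta+I_{\mathsf Q}(L;T)\le\Delta+\log\binom nl$. ∎

We can now prove the main upper bound. Conditioning on success and paying for it in relative entropy is a known way to obtain strong converses; see [8, 13].

**Theorem 5.** *Take any knowledge structure, with overlap $\omega$ and rumour information $\rho$. Suppose that a protocol gives a $c$-success with probability $\delta>0$, averaged over $X$. Then for every $0<s\le1-c$,*

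$$h\le lC_s(c)+\frac1s\left(\min\Big\{\log\binom nl+\frac\omega\delta,\ \frac\rho\delta\Big\}+\log\frac e\delta\right).$$

*Proof.* Let $\mathsf P$ be the true distribution of $(L,V,W,T)$, let $E$ be the event of a $c$-success, and put $\mathsf Q=\mathsf P(\cdot\mid E)$. The event $E$ is determined by $(X,T)$, so conditioning on it does not change the posteriors given $(X,T)$. Thus Corollary 3 applies to $\mathsf Q$. Under $\mathsf Q$ Frank is always right, so $I_{\mathsf Q}(X;T)=H_{\mathsf Q}(X)$.

Let $\mathsf R$ satisfy $D(\mathsf P\|\mathsf R)<\infty$. By (1), the outcomes outside $E$ contribute at least $(1-\delta)\log(1-\delta)\ge-\delta\log e$ to $D(\mathsf P\|\mathsf R)$. The outcomes in $E$ contribute $\delta D(\mathsf Q\|\mathsf R)+\delta\log\delta$. Hence

$$D(\mathsf Q\|\mathsf R)\le\frac{D(\mathsf P\|\mathsf R)}{\delta}+\log\frac e\delta. \tag{6}$$

First let $\mathsf R$ draw $W$ from its true distribution given $L$, independently of $V$. Both experiments run the same protocol, so $D(\mathsf P\|\mathsf R)=\omega$. Put $\xi=h-H_{\mathsf Q}(X)\ge0$. Corollary 3 and the first part of Lemma 4 give

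$$h-\xi\le lC_s(c)+\frac1s\Big(\log\binom nl+D(\mathsf Q\|\mathsf R)-\xi\Big).$$

Since $s<1$, we may delete $\xi$ on both sides. Now (6) gives the first bound.

Next let $\mathsf R$ draw the non-leakers' $P_i$ independently from distributions $\nu_i$. Then $D(\mathsf P\|\mathsf R)$ is the expectation in Definition 3. Argue in the same way with the second part of Lemma 4, and take the infimum over the $\nu_i$. ∎

The choice $s=1-c$ gives the bound stated in the introduction. If $\rho=0$, small values of $s$ recover the rate $C_0(c)$. So when the non-leakers know nothing, the leakers gain no capacity from knowing each other or from sharing keys.

## 4 Knowing who knows

The guarantees in this section hold for each value of $X$ separately. A shorter secret can therefore be padded with zeros.

### 4.1 When everyone knows

We extend Example 1 to a committee of $m$ players, of whom $a$ are leakers. The identities of the other leakers serve as key. Eve may learn a great deal about this key, so it must say nothing about any single person.

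**Theorem 6.** *Suppose that every player knows $L$ and a common uniform key of $\kappa\ge0$ bits, independent of $(X,L)$. Let $a,m$ be positive integers with $a<l$ and $l/n\le a/m\le c$. Put*

$$w=\left\lfloor\frac{\kappa+\log\binom{n-m}{l-a}-\log(n-m)}{m-a}\right\rfloor.$$

*Then there is a safe $(c,0)$-protocol whenever $h\le mw$. Moreover,*

$$mw\ge\frac{\log\binom nl+\kappa-3m\log n}{1-a/m}.$$

*Proof.* The assumptions imply $a<m<n$, $m-a\le n-l$ and $0<(l-a)/(n-m)\le l/n$. Split $X$ into $m$ blocks of $w$ bits.

Player 1 announces a committee, chosen uniformly among the $m$-sets that contain exactly $a$ leakers. Each member is assigned one block. Let $S$ be the set of leakers in the committee, and $S'$ the set of leakers outside it. Given the committee, $S$ and $S'$ are uniform, and $S$, $S'$, $X$ and the key are independent.

Place the $n-m$ outsiders on a circle, and let $O$ be the orbit of $S'$ under rotations. An orbit contains at most $n-m$ sets. So each value of the pair $(O,\text{key})$ has probability at most $1/M$, where $M=2^{w(m-a)}$.

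Such a distribution is a mixture of uniform distributions on sets of size $M$, since these are the vertices of the polytope of distributions bounded by $1/M$. This is the flat-source decomposition of [3]. Fix such a mixture. Player 1 samples the component from its conditional distribution given $(O,\text{key})$ and announces it. Let $K$ be the index of $(O,\text{key})$ in the announced set. All players know $K$. Given the transcript so far, it is a uniform string of $w(m-a)$ bits, independent of $(X,S)$.

Each committee member now broadcasts $w(m-a)$ bits. The first leaker in the committee sends $K$ XOR the concatenated blocks of the $m-a$ non-leaking members. All the others send uniformly random strings. Every member now knows her own block, and announces it. Thus Frank learns $X$.

Given $X$, $S$ and player 1's two announcements, the $m$ strings are independent and uniform, and the final messages are determined by $X$. So $S$ is still uniform given $(X,T)$, and each member has posterior $a/m\le c$.

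After the committee is announced, the transcript depends on $S'$ only through $O$. So given $(X,T,O)$, the set $S'$ is uniform in its orbit. By rotational symmetry, each outsider has posterior $(l-a)/(n-m)\le c$.

Finally, double counting gives

$$\binom nl\le\binom nm\binom ma\binom{n-m}{l-a}\le n^m\binom{n-m}{l-a}.$$

Hence $w(m-a)\ge\kappa+\log\binom nl-(m+1)\log n-m$, which implies the last claim. ∎

If $c=a/m$ and the players know nothing further, Theorems 5 and 6 differ by at most $lC_{1-c}(c)+O_c(\log n)$ bits, uniformly in $\kappa$. The figures in the introduction come from $a=19$, $m=20$ and $\kappa=0$, for which $w=1433$.

### 4.2 When only the non-leakers know

If a leaker knows only $X$, she cannot compute the key above. She does not even know which committee members need to be told their blocks.

Instead, a non-leaker assigns several teams to each member. She places one leaker in each team of a non-leaking member, and none in the teams of a leaking member. In a team everyone says a random symbol, except that a leaker says the next symbol of the secret. A non-leaking member knows whom to listen to.

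The danger is that Eve notices which teams contain a leaker. A public stopping rule prevents this on every transcript.

**Theorem 7.** *Fix $c,\epsilon\in(0,1)$, and let $l$ and $n/l$ be sufficiently large in terms of $c$ and $\epsilon$. If every non-leaker knows $L$, there is a safe $(c,\epsilon)$-protocol whenever*

$$h\le(1-\epsilon)\frac{l\log(n/l)}{1-c}.$$

*In this protocol a leaker uses only $X$, her own status and the transcript.*

*Proof.* **Parameters.** Put $\beta=1/(1-c)$. Choose $\alpha\in(0,1)$ with $(1-\alpha)^4>1-\epsilon$. Then choose $0<\gamma<c/(1-c)$, a positive integer $r$, and $0<\theta\le1/4$, in this order, so that

$$1+\gamma\ge(1-\alpha)\beta,\qquad \frac r{r+\gamma}\ge1-\alpha,\qquad \gamma\Big(\frac{1+2\theta}{1-2\theta}\Big)^r\le\frac c{1-c}. \tag{7}$$

These constants depend only on $c$ and $\epsilon$. Define

$$v=\Big\lfloor\frac l{r+\gamma}\Big\rfloor,\quad a=\lfloor\gamma v\rfloor,\quad N=(a+v)r,\quad B=\Big\lfloor\frac n{4\beta l}\Big\rfloor,\quad d=2^{\lfloor(1-\alpha)\log B\rfloor}.$$

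Then $0\le l-a-rv\le r+\gamma+1$ and $a+v\le N\le\beta l$. Since $n/l$ is large, we may assume $d/B\le B^{-\alpha}\le\min(\theta,c)/2$.

We will leak $\lfloor(1-\alpha)N\rfloor$ symbols from an alphabet of size $d$. By (7), this is at least $((1-\alpha)^4-o(1))\beta l\log(n/l)$ bits, which is enough.

**The protocol.** Put $b=l/n$.

1. If player 1 is a leaker, she says "stop". If not, she says "stop" with probability $b(1-c)/(c(1-b))$, and otherwise she declares herself chair. The word "stop" ends the protocol.

2. The chair announces an *arrangement*. It consists of a committee of $a+v$ players and, for each member, $r$ teams of $B$ players. All these sets are disjoint and exclude the chair. She chooses uniformly among the arrangements that are *valid for $L$*, meaning that:
   - exactly $a$ committee members are leakers;
   - each team of a non-leaking member contains exactly one leaker;
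   - the teams of the leaking members contain no leakers.

3. The $N$ teams are used in a fixed order, until the whole secret has been announced or no teams remain. Let $y$ be the first symbol of $X$ not yet announced; its position is public. The players in the current team say symbols $A_1,A_2,\dots$ in turn. A leaker says $y$, and a non-leaker says a uniformly random symbol. After $j$ messages, define for every symbol $y'$
$$\Lambda_j(y')=1+\frac1B\sum_{i\le j}\big(d\cdot\mathbf 1[A_i=y']-1\big).$$
The team is *abandoned* as soon as $|\Lambda_j(y')-1|>\theta$ for some $y'$. If all $B$ players speak without this happening, the team's committee member announces $y$.

The member can always announce $y$ correctly. Either she is a leaker, or she repeats what the leaker in the team said.

A valid arrangement exists, because it needs $a+rv\le l$ leakers and at most $\beta l+n/4\le n-1-l$ non-leakers. At least $n/2$ players other than the chair are left unused.

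**Safety.** The probability of "stop" is $b/c$. In that case player 1 has posterior $c$, and by symmetry every other player has posterior at most $l/(n-1)\le c$.

Otherwise the chair has posterior $0$. The number of valid arrangements is the same for all $L$ with $L_1=0$. So given $X$ and the arrangement, $L$ is uniform among the vectors for which the arrangement is valid. Thus the set $S$ of leaking committee members is uniform. Given $S$, the leakers' positions in the occupied teams are independent and uniform. The remaining leakers are placed uniformly among the unused players, independently of all this. Unused players never speak, so their posteriors are at most $2(r+\gamma+1)/n\le c$.

Now fix a value of $X$ and a complete transcript that has positive probability given this value. The members' announcements are always correct, so they contribute a factor $1$ to the likelihood of every valid $L$.

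Consider a team in which $j$ players spoke, possibly $j=0$. If it contains no leaker, its messages have likelihood $d^{-j}$. If it has a leaker in position $i$, they have likelihood $d^{-j}\lambda_i$, where

$$\lambda_i=\begin{cases}d\cdot\mathbf 1[A_i=y]&\text{if }i\le j,\\ 1&\text{if }i>j.\end{cases}$$

The average of $\lambda_i$ over the $B$ positions is $\Lambda:=\Lambda_j(y)$, which is $1$ if $j=0$. One message changes $\Lambda_j(y)$ by at most $d/B\le\theta$. So the stopping rule ensures that

$$1-2\theta\le\Lambda\le1+2\theta.$$

Even given that the team is occupied, its $i$-th player has posterior only $\lambda_i/(B\Lambda)\le2d/B\le c$.

It remains to consider the committee. The posterior probability of a value of $S$ is proportional to the product of the numbers $\Lambda$ over all teams of members outside $S$. Exchanging a member of $S$ with a member outside $S$ changes this product by a factor of at most

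$$\Gamma=\Big(\frac{1+2\theta}{1-2\theta}\Big)^r.$$

Fix a member $i$. A set containing $i$ allows $v$ exchanges that remove $i$. Each set not containing $i$ results from exactly $a$ such exchanges. Therefore

$$v\Pr(i\in S\mid X,T)\le\Gamma a\Pr(i\notin S\mid X,T).$$

By (7), the odds that $i$ is a leaker are at most $\Gamma\gamma\le c/(1-c)$. So her posterior is at most $c$.

**Reliability.** Condition on $X$, $L$ and everything said before a given team starts. Draw the symbols of all its non-leakers in advance, and fix $y'$. A leaker contributes at most $d/B\le\theta/2$ in absolute value to $\Lambda_j(y')-1$. The non-leakers' contributions are independent and have mean zero. Each is bounded by $d/B$, and their total variance is at most $d/B$.

By (3) and a union bound over $y'$, the team is abandoned with probability at most

$$2d\exp\Big(-\frac{\theta^2B}{9d}\Big)\le 2B\exp\Big(-\frac{\theta^2B^\alpha}{9}\Big)=:\eta .$$

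If there is a chair and at most $\alpha N$ teams are abandoned, the whole secret is announced. By Markov's inequality, the error probability for each value of $X$ is at most $b/c+\eta/\alpha$. This tends to $0$ as $n/l\to\infty$. ∎

Together with the upper bound, this gives a sharp threshold.

**Corollary 8.** *Fix $c\in(0,1)$. Consider a sequence of knowledge structures with overlap $0$ in which every non-leaker knows $L$. Suppose that $l\to\infty$, $n/l\to\infty$ and $h/(l\log(n/l))\to R\in(0,\infty)$.*

- *If $R<1/(1-c)$, there are safe $(c,o(1))$-protocols.*
- *If $R>1/(1-c)$, the largest possible probability of a $c$-success tends to $0$.*

*Proof.* The first claim follows from Theorem 7. For the second, Theorem 5 with $s=1-c$ gives

$$\log\frac e\delta\ge(1-c)\big(h-lC_{1-c}(c)\big)-\log\binom nl .$$

Since $\log\binom nl\le l\log(en/l)$, the right-hand side tends to infinity. ∎

### 4.3 The cryptogenography game

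In the game of [1], as generalised in [9, Section 5], Frank guesses $X$ and Eve accuses one player. The players win if Frank is right and the accused is not a leaker. Eve's choice only matters when Frank is right, so we may assume that she knows $X$.

If the non-leakers know nothing, the winning probability tends to $0$ when $h/l\to\infty$ [9]. In our setting the change happens at a larger scale, and we get the exact limit.

**Corollary 9.** *For a sequence of knowledge structures as in Corollary 8, the optimal winning probability tends to $\min(1,1/R)$.*

*Proof.* Against an optimal Eve, the winning probability is

$$\mathbb E\Big[\mathbf 1[\hat X=X]\big(1-\max_i\Pr(L_i=1\mid X,T)\big)\Big].$$

For any $c\in(0,1)$ with $1-c<1/R$, the first part of Corollary 8 gives protocols that win with probability at least $1-c-o(1)$. For any $c\in(0,1)$ with $1-c>1/R$, the second part shows that $c$-successes contribute $o(1)$ to the expectation. All other runs together contribute at most $1-c$. ∎

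## 5 Rumours

So far we have used the two ends of the range of $s$. We now show that every intermediate value also gives a tight bound. In the following definition the knowledge structure may be chosen freely, subject to a limit on its rumour information.

**Definition 5.** A rate $R$ is *safely (riskily) $c$-achievable with rumour rate $\tau$* if the following holds for every $\epsilon>0$. There are arbitrarily large $l$ for which some knowledge structure, with any $n$ and with $h\ge Rl$ and $\rho\le\tau l$, has a safe (risky) $(c,\epsilon)$-protocol. The corresponding *capacity* is the supremum of these rates.

The optimal protocol is a version of the museum example in [9]. Everyone names a candidate for the secret, and Frank picks the most popular one. The only change is that the non-leakers are right more often than chance would allow.

**Theorem 10.** *Let $c\in(0,1)$ and $\tau>0$, and put $\lambda=(1-c)/c$. Let $\mu$ be the unique number in $(0,\lambda)$ with $\phi(\lambda,\mu)=\tau$. Then the safe and the risky capacity with rumour rate $\tau$ are both $\phi(1/c,\mu)$.*

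*Proof.* On $(0,\lambda]$ the function $\phi(\lambda,\cdot)$ decreases strictly from infinity to $0$, so $\mu$ is well defined.

For the upper bound, take

$$s=\frac{\lambda-\mu}{1/c-\mu}\in(0,1-c).$$

Letting $l\to\infty$ and $\epsilon\to0$ in Theorem 5 shows that every riskily achievable rate is at most $C_s(c)+\tau/s$. Since $1/c-\lambda=1$, we have $(1-c-s)/(1-s)=c\mu$. Hence

$$C_s(c)=\frac1c\log\frac1{c\mu}-\frac\lambda s\log\frac\lambda\mu,\qquad \frac\tau s=\frac\lambda s\log\frac\lambda\mu-\Big(\frac1c-\mu\Big)\log e .$$

The sum of these is $\phi(1/c,\mu)$.

For the lower bound, fix $0<R<\phi(1/c,\mu)$. Choose $\mu'\in(\mu,\lambda)$ with $R<\phi(1/c,\mu')$, and note that $\phi(\lambda,\mu')<\tau$. For large $l$ put

$$h=\lceil Rl\rceil,\qquad n=l+\lceil\mu'l2^h\rceil,\qquad g=\lceil\lambda l\rceil .$$

The leakers get no extra information. Each non-leaker gets a guess $P_i\in\{0,1\}^h$. Given $(X,L)$, the guesses are distributed as independent uniform strings conditioned on exactly $g$ of them being equal to $X$. Since $2^h$ is exponential in $l$, the conditioning event has probability

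$$\binom{n-l}{g}2^{-hg}(1-2^{-h})^{n-l-g}=(1+o(1))e^{-\mu'l}\frac{(\mu'l)^g}{g!}=2^{-(\phi(\lambda,\mu')+o(1))l}.$$

Taking every $\nu_i$ uniform on $\{0,1\}^h$ in Definition 3 gives $\rho\le(\phi(\lambda,\mu')+o(1))l\le\tau l$.

In the protocol, every leaker says $X$ and every non-leaker says her guess. Exactly $l+g\ge l/c$ players say $X$. Given $(X,T)$, the leakers form a uniformly random $l$-subset of these players. So every posterior is at most $c$.

For a fixed wrong string, the number of players who say it is binomial with mean $(\mu'+o(1))l$. By Chernoff's bound and a union bound, the probability that some wrong string is said at least $l/c$ times is at most

$$2^{h-(\phi(1/c,\mu')-o(1))l}=o(1).$$

So for every value of $X$, the most popular string is correct with probability $1-o(1)$. ∎

As $\tau$ runs through $(0,\infty)$, the parameter $s$ in this proof runs through $(0,1-c)$. So in the bound of Theorem 5 involving $\rho$, the constant $C_s(c)$ cannot be reduced for any $s$ in this range.

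Expanding at the two ends, for fixed $c$, the capacity is

$$C_0(c)+\sqrt{\frac{2c\log e}{1-c}\,\tau}+O(\tau)\quad\text{as }\tau\to0,$$

$$\frac{\tau}{1-c}+\frac{-\log(1-c)}{c}-o(1)\quad\text{as }\tau\to\infty .$$

For $c=0.95$, a twentieth of a bit of rumour per leaker raises the capacity from about $3.1$ to about $5.2$ bits per leaker.

## 6 Open problems

When everyone knows who is leaking, our bounds on the length of the secret still differ by a term of order $l$. In particular, we have not found the exact rate when $n/l$ is constant.

In Theorem 7 the chair knows all the leakers. It would be interesting to know what is possible if each person only knows the status of a few acquaintances.

Theorem 10 optimises over knowledge structures. For a prescribed structure Theorem 5 gives an upper bound, but computing the capacity remains open.
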